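# The mean consistency of linear deconvolution estimators and Wiener's closure of translates problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear wavelet estimators of a density are known to be mean $L_p$-consistent under additive noise whose Fourier transform has a polynomial lower bound, with further restrictions when $p<2$. This paper determines exactly which known noise distributions on $\mathbb R^d$ allow linear estimation. For $1<p<\infty$, some linear wavelet estimator is consistent for every density in $L_p$ if and only if convolution with the noise has dense range in $L_p$. For a noise density in $L_p$, this is Wiener's condition that its translates span $L_p$. The same condition decides whether any linear estimator is uniformly consistent on a Besov ball without tail restrictions. For $p=1$, the condition for linear wavelet estimators is that the noise have a convolution inverse among finite measures. Thresholding needs only identifiability. It follows that on the line, for $1<p<2$, the Fourier zeros of the noise do not determine whether linear estimation is possible. For noise uniform on a ball, with $d\ge2$ and $p>1$, the linear minimax risk tends to zero exactly when $p\ge 2d/(d+1)$. We find its order for $p\le2$ on sufficiently smooth balls of $B^s_{1,\infty}$.

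**Keywords:** deconvolution; wavelet; $L_p$ norm; consistency; linear estimator; closure of translates

## 1 Introduction

Wavelet density estimators are usually judged by their convergence rates on Besov balls [1, 2]. A more basic requirement is mean $L_p$-consistency, $E\|\hat f_n-f\|_p\to0$, which makes sense for every density in $L_p$. When the observations contain additive noise, the first question is which noise distributions permit it.

In 1989, Devroye [3] constructed an $L_1$-consistent estimator for noise whose Fourier transform is almost everywhere nonzero; see also Meister [4]. Chacón and Rodríguez-Casal [5] proved the $L_1$-consistency of wavelet estimators without noise. In 2015, Geng and Wang [6] treated the $L_p$ norms. In the noisy model they assume a polynomial lower bound on the Fourier transform. For $p<2$ they also require $f\in L_2$ and a known compact support. The minimax theory for $L_p$ loss likewise excludes Fourier zeros [7, 8]. Rates in the presence of zeros have been obtained on the line, for structured zero sets and for pointwise or $L_2$ loss [9–11]. We know of no earlier necessary and sufficient condition for the $L_p$-consistency of linear estimators.

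This paper gives such a condition for every $p$ and every noise. For $1<p<\infty$ it is the closure of translates property studied by Wiener [12]. Wiener's theorem is familiar in statistics as a completeness criterion [13]. The obstruction found here is of another kind, since it occurs in identifiable models where thresholding succeeds. It also differs from the known loss of rate of linear estimators under inhomogeneous smoothness [1], since it rules out convergence however smooth the class is.

Section 2 collects the preliminaries. Section 3 proves the characterizations, which also cover U-statistics of fixed degree. Section 4 shows, by means of a theorem of Lev and Olevskii [14], that for $1<p<2$ the condition cannot be expressed through the zero set. The last section determines the linear minimax risk for $1<p\le2$ up to absolute constants, and evaluates it for curved zero sets. For noise uniform on a disc and smooth enough classes, it stays bounded away from zero when $p<4/3$, has order $(\ln n)^{-1/4}$ when $p=4/3$, and is polynomial when $4/3<p\le2$.

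## 2 Wavelet estimators and the closure condition

We observe $Y_i=X_i+\epsilon_i\in\mathbb R^d$, $1\le i\le n$. All the $X_i$ and $\epsilon_i$ are independent, $X_i$ has unknown density $f$, and $\epsilon_i$ has an arbitrary known law $\mu$. Let $Q=\mu*f$ be the law of $Y_i$ and $Q_n$ the empirical measure. Write
$$\tilde\mu(t)=\int e^{-it\cdot x}\,d\mu(x),\qquad Z=\{t:\tilde\mu(t)=0\},\qquad T_ah=h(\cdot-a),\qquad \frac1p+\frac1q=1 .$$
Throughout, $L_\infty$ stands for the continuous functions vanishing at infinity. The densities in this space are the uniformly continuous ones.

**Note** We write $A\lesssim B$ if $A\le CB$ for a constant independent of the running parameters, and $A\sim B$ if both $A\lesssim B$ and $B\lesssim A$.

Let $\varphi$ be the tensor product Meyer scaling function. For $j\ge0$ put $\varphi_{jk}=2^{jd/2}\varphi(2^j\cdot-k)$ and $P_jh=\sum_{k\in\mathbb Z^d}\langle h,\varphi_{jk}\rangle\varphi_{jk}$. For $1\le p\le\infty$ one has the standard bounds (see [2])
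$$\Big\|\sum_k\lambda_k\varphi_{jk}\Big\|_p\lesssim2^{jd(\frac12-\frac1p)}\|\lambda\|_{l_p},\qquad \|(\langle h,\varphi_{jk}\rangle)_k\|_{l_p}\lesssim2^{jd(\frac1p-\frac12)}\|h\|_p. \tag{1}$$
Fix a real even Schwartz function $\omega$ with $\tilde\omega=1$ for $|t|\le1$ and $\tilde\omega=0$ for $|t|\ge2$, and let $\omega_j=2^{jd}\omega(2^j\cdot)$. Then $\omega_j*f\to f$ for every $f\in L_p$. Since $\tilde\varphi=1$ on $[-2\pi/3,2\pi/3]^d$, one has $P_j(\omega_j*f)=\omega_j*f$. Hence
$$\|P_jv-f\|_p\lesssim\|v-\omega_j*f\|_p+\|\omega_j*f-f\|_p. \tag{2}$$

**Definition 2.1** An estimator is *linear* if $\hat f_n=\frac1n\sum_iK_n(\cdot,Y_i)$, where $y\mapsto K_n(\cdot,y)$ is a Borel map into $L_p$. It is *shift-invariant* if moreover $K_n(x+k,y+k)=K_n(x,y)$ for all $k\in\mathbb Z^d$.

Every kernel estimator $K*Q_n$ is linear and shift-invariant. So is the linear wavelet estimator
$$\hat f_n=P_j(K*Q_n)=\sum_k\hat\alpha_{jk}\varphi_{jk},\qquad \hat\alpha_{jk}=\frac1n\sum_{i=1}^n\langle T_{Y_i}K,\varphi_{jk}\rangle, \tag{3}$$
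where $j$ and $K$ depend on $n$. The deconvolution estimator of [6] is the case in which $\tilde K=1/\tilde\mu$ on the spectrum of $\varphi_{j0}$.

**Condition $W_p$** The set $\{\mu*h:h\in L_p\}$ is dense in $L_p$.

If $\mu$ has a density $g\in L_p$, this says that the translates of $g$ span a dense subspace of $L_p$. The next lemma is classical [12, 15].

**Lemma 2.2** *(i) For $1<p<\infty$, Condition $W_p$ fails if and only if $\mu*u=0$ for some nonzero $u\in L_q$. Every such $u$ has its spectrum in $Z$.*

*(ii) Conditions $W_1$, $W_2$ and $W_\infty$ mean, respectively, that $Z$ is empty, has measure zero, and has empty interior. If $p<p_1$, then $W_p$ implies $W_{p_1}$.*

Indeed, (i) follows from the Hahn–Banach theorem and Wiener's local inversion lemma. The three cases of (ii) follow from Wiener's Tauberian theorem, Plancherel's theorem, and the continuity of the Fourier transform of a finite measure. For the last assertion, convolve an annihilator with a Gaussian.

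**Definition 2.3** For $1\le r\le\infty$ and $L>0$, the Besov ball $B^s_{r,\infty}(L)$ consists of all densities on $\mathbb R^d$ such that $\|f-\omega_j*f\|_r\le L2^{-js}$ for all $j\ge0$. Given $p>1$, it is called *admissible* if $s>(d/r-d/p)_+$.

An admissible ball $\mathcal F$ is closed under translations and countable mixtures. Bernstein's inequality when $r\le p$, and interpolation with $L_1$ when $r>p$, give
$$\sup_{f\in\mathcal F}\|f-\omega_j*f\|_p\lesssim2^{-js'}, \tag{4}$$
with $s'=s-d/r+d/p$ and $s'=s(1-1/p)/(1-1/r)$, respectively.

If a density $f$ has bounded integrable derivatives of all orders, then $R^{-d}f(\cdot/R)\in B^s_{r,\infty}(L/2)$ for large $R$. This holds because $\|h-\omega_j*h\|_r\lesssim2^{-jN}\max_{|\nu|=N}\|\partial^\nu h\|_r$ for each $N$. Such a dilate can be mixed with a small multiple of any $C_c^\infty$ density without leaving $\mathcal F$. Therefore
$$\operatorname{span}(\mathcal F\cap C_c^\infty)=C_c^\infty. \tag{5}$$

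**Definition 2.4** An estimator has *degree $D$* if it is the average of $U(Y_{i_1},\dots,Y_{i_D})$ over all $i_1<\dots<i_D$, where $U$ is a symmetric $L_p$-valued map, integrable under every $f\in\mathcal F$. We denote by $R_n^D(\mathcal F)$ the infimum of $\sup_{f\in\mathcal F}E\|\hat f_n-f\|_p$ over these estimators.

If a sum of independent terms is integrable, so is each term. Thus $R_n^1(\mathcal F)$ is the minimax risk over all linear estimators.

**Lemma 2.5** *Let $K,\tilde K\in L_1$ and $\xi=K*(Q_n-Q)$. For $M\ge1$, $R>0$ and $1<p\le\infty$,*
$$(E\|\xi\|_\infty^M)^{1/M}\le C_Mn^{-1/2}\|\tilde K\|_1,\qquad E\|\xi\|_p\lesssim\|K\|_1^{1/p}\big(n^{-1/2}\|\tilde K\|_1\big)^{1/q}, \tag{6}$$
$$E\|\xi\|_1\lesssim R^dn^{-1/2}\|\tilde K\|_1+\int_{|x|>R}|K|*Q. \tag{7}$$

*Proof* One has $\|\xi\|_\infty\le\int|\tilde K||\tilde Q_n-\tilde Q|$. The inequalities of Minkowski and Rosenthal give the first bound. The second follows by interpolation with $\|\xi\|_1\le2\|K\|_1$, and (7) by splitting the integral at $|x|=R$. □

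We also use two elementary facts. If $V,V'$ are independent and identically distributed in $L_p$ and $v\in L_p$ is fixed, then
$$E\|v+V\|_p\ge\tfrac12E\|V-V'\|_p. \tag{8}$$
For $p<\infty$ and finitely many $h_i\in L_p$, approximation by compactly supported functions shows that
$$\Big\|\sum_iT_{a_i}h_i\Big\|_p^p\to\sum_i\|h_i\|_p^p\quad\text{as }\min_{i\ne k}|a_i-a_k|\to\infty. \tag{9}$$

## 3 Mean consistency for $L_p$ norm

We first reduce linear estimators to convolutions. The idea is the Hunt–Stein averaging argument (see [16]).

**Lemma 3.1** *Let $1\le p\le\infty$. Suppose that a shift-invariant linear estimator is mean $L_p$-consistent for every continuous compactly supported density. Then, for large $n$,*
$$\kappa_n=\int_{[0,1]^d}\|K_n(\cdot,y)\|_p\,dy<\infty.$$
*Moreover, there are $\bar K_n\in L_p$ with $\|\bar K_n\|_p\le\kappa_n$ such that $\bar K_n*\mu*h\to h$ in $L_p$ for all $h\in C_c$.*

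*Proof* The map $y\mapsto T_{-y}K_n(\cdot,y)$ is $\mathbb Z^d$-periodic. Take a density $f\in C_c$ with $f\ge c>0$ on $[0,1]^d$. Then $c\kappa_n\le E\|K_n(\cdot,Y_1)\|_p$, which is finite as soon as the risk at $f$ is finite.

Fix a ball $B$. On the Banach space of continuous functions vanishing outside $B$, define
$$A_nh=\int K_n(\cdot,y)(\mu*h)(y)\,dy.$$
Then $\|A_nh\|_p\le C_B\kappa_n\|h\|_\infty$. If $h$ is a density, then $A_nh=E\hat f_n\to h$. By linearity $A_nh\to h$ for all $h$. By the Banach–Steinhaus theorem, the convergence is uniform on compact sets.

Given $h\in C_c$, apply this to $\{T_ah:a\in[0,1]^d\}$ with $B$ large. Put $\bar K_n=\int_{[0,1]^d}T_{-y}K_n(\cdot,y)\,dy$. Periodicity gives
$$\bar K_n*\mu*h=\int_{[0,1]^d}T_{-a}A_nT_ah\,da\to h. \qquad □$$

**Lemma 3.2** *Let $1<p<\infty$, let $\mathcal F$ be admissible, and let $\hat f=\frac1n\sum_iK(\cdot,Y_i)$ be integrable under every $f\in\mathcal F$. There is $\bar K\in L_p$ such that, for all $f\in\mathcal F$,*
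$$\|\bar K*\mu*f-f\|_p\le\sup_{h\in\mathcal F}\|E_h\hat f-h\|_p,\qquad E_f\|\bar K*Q_n-f\|_p\le\sup_{h\in\mathcal F}E_h\|\hat f-h\|_p.$$

*Proof* The numbers $E_f\|K(\cdot,Y_1)\|_p$ are bounded on $\mathcal F$, since otherwise a countable mixture would give an infinite value. For $f_0\in\mathcal F\cap C_c^\infty$, the density $\mu*f_0$ is bounded below on some cube. Using all translates of $f_0$, one gets
$$\sup_a\int_{a+[0,1]^d}\|K(\cdot,y)\|_p\,dy<\infty. \tag{10}$$
For positive integers $R$, set
$$G_R(y)=R^{-d}\int_{[0,R]^d}T_{-a}K(\cdot,y+a)\,da=T_y\,R^{-d}\int_{y+[0,R]^d}T_{-z}K(\cdot,z)\,dz.$$
By (10), $\|G_R(y)\|_p$ is bounded in $R$ and $y$, and $\|G_R(y)-T_yG_R(0)\|_p\to0$ for each $y$. Along a subsequence, $G_R(0)$ converges weakly to some $\bar K$. Then $G_R(y)\to T_y\bar K$ weakly for every $y$. Furthermore,
$$\frac1n\sum_iG_R(Y_i)-f=R^{-d}\int_{[0,R]^d}T_{-a}\big[\hat f(Y_1+a,\dots,Y_n+a)-T_af\big]\,da.$$
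The shifted observations form a sample from the model with density $T_af\in\mathcal F$. Hence the norm of the mean of the left side is at most the first supremum, and the mean of its norm is at most the second. Let $R\to\infty$ along the subsequence and use weak lower semicontinuity of the norm. Dominated convergence gives the first assertion, and Fatou's lemma gives the second. □

**Theorem 3.1** *Let $\mu$ be any probability measure on $\mathbb R^d$, let $1<p\le\infty$, and let $\mathcal F$ be an admissible ball. The following are equivalent.*

*(i) Condition $W_p$ holds.*

*(ii) Some linear wavelet estimator (3), depending only on $\mu$ and $p$, satisfies $E\|\hat f_n-f\|_p\to0$ for every density $f\in L_p$, and uniformly on every admissible ball.*

*(iii) Some shift-invariant linear estimator is mean $L_p$-consistent for every continuous compactly supported density.*

*(iv) $R_n^1(\mathcal F)\to0$.*

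*(v) $R_n^D(\mathcal F)\to0$ for some fixed $D$.*

*If $W_p$ fails, there is $c>0$ such that $R_n^D(\mathcal F)\ge cD^{-2}$ for all $n\ge D\ge1$.*

*Proof* Assume (i). Choose $K_j\in C_c^\infty$ with $\|K_j*\mu-\omega_j\|_p\le1/j$. By Young's inequality and (6), every density satisfies
$$E\|K_j*Q_n-\omega_j*f\|_p\lesssim\frac1j+\|K_j\|_1^{1/p}\big(n^{-1/2}\|\tilde K_j\|_1\big)^{1/q}.$$
Let $j=j_n\to\infty$ so slowly that the right side tends to zero. Then (2) and (4) give (ii).

Clearly (ii) implies (iii) and (iv), and (iv) implies (v). By Lemma 3.1, (iii) puts $C_c$ in the closure of $\mu*L_p$, which is (i). It remains to prove the last assertion, so suppose that $W_p$ fails.

Let $p=\infty$. Then $Z$ contains a ball, so there is a nonzero real Schwartz function $h$ with $\mu*h=0$. Necessarily $\int h=0$. Let $f_0$ be the density proportional to $(1+|x/R|^2)^{-d}$, with $R$ large. For small $t$, both $f_0$ and $f_0+th$ belong to $\mathcal F$, and they give the same observations. Thus every estimator has maximal risk at least $\|th\|_\infty/2$.

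Let $p<\infty$. By (5),
$$\Delta=\sup_{f\in\mathcal F}\operatorname{dist}_{L_p}(f,\mu*L_p)>0.$$
Take an estimator of degree $D$ with kernel $U$ and maximal risk $e$. Fix $f_0\in\mathcal F$ and form the Hájek projection
$$K(\cdot,y)=E_{f_0}U+D\big[E_{f_0}U(y,Y_2,\dots,Y_D)-E_{f_0}U\big],$$
with the value zero where the integral is undefined. It is integrable under each $f\in\mathcal F$, because $(f+f_0)/2\in\mathcal F$.

Put $f_t=(1-t)f_0+tf$. The function $G(t)=E_{f_t}U-f_t$ is an $L_p$-valued polynomial of degree at most $D$, and $\|G(t)\|_p\le e$ on $[0,1]$. Markov's inequality for polynomials, applied to linear functionals of $G$, gives $\|G'(0)\|_p\le2D^2e$. Therefore
$$\|E_fK(\cdot,Y_1)-f\|_p=\|G(0)+G'(0)\|_p\le(1+2D^2)e.$$
Lemma 3.2 gives the same bound for $\|\mu*(\bar K*f)-f\|_p$. Hence $e\ge\Delta/(1+2D^2)$. □

**Remark** If $\tilde\mu$ has no zeros, all the conditions $W_p$ hold. So for $p>1$, with suitable $j$ and $K$, none of the decay, support or square integrability assumptions of [6] is needed.

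The necessity statements concern estimation on the whole space. Under $W_\infty$ alone, the proof gives a kernel estimator of $\omega_{j_n}*f$ whose mean sup norm error tends to zero uniformly in $f$. Restricted to a slowly growing cube, it is linear and $L_p$-consistent at each fixed $f\in L_p$, for $p<\infty$. It is not shift-invariant, and it cannot be uniformly consistent on $\mathcal F$ unless $W_p$ holds.

For $p=1$ the stochastic term imposes a stronger condition.

**Theorem 3.2** *Let $\mu$ be any probability measure on $\mathbb R^d$.*

*(i) A shift-invariant linear estimator that is mean $L_1$-consistent for all compactly supported densities exists if and only if $\tilde\mu$ has no zeros.*

*(ii) One that is mean $L_1$-consistent for all densities exists if and only if $\nu*\mu=\delta_0$ for some finite signed measure $\nu$.*

*In both cases the estimator can be taken of the form (3).*

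*Proof* (i) Necessity follows from Lemmas 3.1 and 2.2. Conversely, choose $K_j\in C_c^\infty$ with $\|K_j*\mu-\omega_j\|_1\le1/j$. For fixed $j$, the laws $\mu*f$ with $\operatorname{supp}f\subset[-j,j]^d$ form a tight family. By (7), $E\|K_j*(Q_n-Q)\|_1\le1/j$ for all these $f$ once $n$ is large. Let $j_n\to\infty$ slowly and apply (2).

(ii) If $\nu$ exists, take $K_j=\nu*\omega_j$ and $2^{jd}\sim n^{1/4}$. Then $K_j*\mu=\omega_j$ and $\|\tilde K_j\|_1\lesssim2^{jd}$. For each $f$, the measures $|K_j|*Q$ are tight. Consistency follows from (7) and (2).

Conversely, take a consistent estimator and apply Lemma 3.1. Suppose first that $\kappa_n\to\infty$. Choose increasing $n_l$ with $\kappa_{n_l}\ge2^l$. Let $f=\sum_{l\ge1}2^{-l}f_l$, where $f_l$ is uniform on $[0,R_l]^d$ and the integers $R_l$ are still to be chosen.

Fix $n=n_l$. Let $I$ be the set of indices for which $X_i$ is drawn from $f_l$, and let $V=\frac1n\sum_{i\in I}K_n(\cdot,Y_i)$. Conditioning on $I$ and on the other observations, (8) gives
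$$E\|\hat f_n-f\|_1\ge\tfrac12E\|V-V'\|_1,$$
where $V'$ is an independent copy of $V$ given $I$. The right side does not depend on the $R_k$ with $k\ne l$.

For $i\in I$, split $X_i$ into its independent integer and fractional parts $N_i$ and $U_i$. Then $K_n(\cdot,Y_i)=T_{N_i}K_n(\cdot,U_i+\epsilon_i)$, and this function has expected norm $\kappa_n$. As $R_l\to\infty$, the mutual distances of the shifts in $V$ and $V'$ tend to infinity in probability. By (9) and Fatou's lemma,
$$\liminf_{R_l\to\infty}\tfrac12E\|V-V'\|_1\ge\frac{E|I|}{n}\,\kappa_n=2^{-l}\kappa_n\ge1.$$
So the $R_l$ can be chosen to make the risk at every $n_l$ at least $1/2$. This contradicts consistency.

Hence a subsequence of $\bar K_n$ is bounded in $L_1$, and a further subsequence converges weak* to a finite measure $\nu$. For $h\in C_c$, the function $\mu*h$ is continuous and vanishes at infinity, so $\bar K_n*\mu*h\to\nu*\mu*h$ pointwise along it. Lemma 3.1 gives $\nu*\mu*h=h$, that is, $\nu*\mu=\delta_0$. □

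**Remark** By the Riemann–Lebesgue lemma, no noise with a density satisfies (ii). Even $\tilde\mu\ge1/2$ is not sufficient, by the Wiener–Pitt phenomenon [17, Section 5.3].

Next we show that thresholding removes these obstructions. Consistency of other estimators at a fixed density under weak conditions on $Z$ is known [3, 4]. We give a version for wavelets that is also uniform. With $\hat\alpha_{jk}$ as in (3) and $\tau>0$, let
$$\hat f_n^{\,\mathrm{th}}=\sum_k\hat\alpha_{jk}I\{|\hat\alpha_{jk}|>\lambda\}\varphi_{jk},\qquad\lambda=4\|\varphi\|_12^{-jd/2}\tau. \tag{11}$$

**Lemma 3.3** *Let $K,\tilde K\in L_1$ and $\|K*\mu-\omega_j\|_\infty\le\tau$. For $1\le p\le\infty$ and fixed $M\ge1$,*
$$E\|\hat f_n^{\,\mathrm{th}}-\omega_j*f\|_p\lesssim\tau^{1/q}\ell_f(\tau)^{1/p}+(\|K\|_p+\|\omega_j\|_p)\Big(\frac{\|\tilde K\|_1}{\tau\sqrt n}\Big)^M,$$
*where $\ell_f(\tau)=\min\{1,\inf_{R\ge1}(R^d\tau+R^{-1}+\int_{|x|>R}f)\}$ tends to zero with $\tau$.*

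*Proof* Let
$$\alpha_k=\langle\omega_j*f,\varphi_{jk}\rangle=2^{jd/2}\int(\omega*\varphi)(2^jx-k)f(x)\,dx.$$
On the event $\|K*(Q_n-Q)\|_\infty\le\tau$, one has $|\hat\alpha_{jk}-\alpha_k|\le\lambda/2$ for all $k$. The $k$th coefficient of the error is then at most $\min\{|\alpha_k|,2\lambda\}$ in absolute value. By (1), the sup norm of the error is $\lesssim\tau$, and its $L_1$ norm is
$$\lesssim2^{-jd/2}\sum_k\min\{|\alpha_k|,2\lambda\}\lesssim1.$$
In this sum, the terms with $|k|\le2^{j+1}R$ contribute $\lesssim R^d\tau$. The others contribute $\lesssim R^{-1}+\int_{|x|>R}f$, because $\omega*\varphi$ is a Schwartz function. Interpolation gives the first term.

Off the event, (1) bounds the error by a constant times $\|K\|_p+\|\omega_j\|_p$, and (6) bounds the probability. □

**Theorem 3.3** *If $Z$ has empty interior, one estimator of the form (11) is mean $L_p$-consistent for every $1\le p\le\infty$ and every density in $L_p$. For $p>1$ the convergence is uniform on admissible balls. If $Z$ has an interior point, no estimator is consistent for all densities in $L_p$.*

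*Proof* By $W_\infty$, there are $K_j\in C_c^\infty$ with $\|K_j*\mu-\omega_j\|_\infty\le\tau=1/j$. Let $j_n\to\infty$ so slowly that
$$j\,(\|K_j\|_1+\|K_j\|_\infty+2^{jd})\,\|\tilde K_j\|_1\,n^{-1/2}\to0.$$
Apply Lemma 3.3 with $M=1$, and (4). For the last assertion, use the densities $f_0$ and $f_0+th$ from the proof of Theorem 3.1. □

## 4 Noise with Fourier zeros on the line

For $p=2$ and $p=\infty$, Theorem 3.1 and Lemma 2.2 give a criterion in terms of $Z$. In this section $d=1$, and we examine the other exponents.

Let $a$ be a $2\pi$-periodic function with absolutely summable Fourier coefficients. For $1<p<\infty$, call $a$ *$p$-cyclic* if the translates of its coefficient sequence span a dense subspace of $l_p(\mathbb Z)$. Equivalently, convolution with that sequence is injective on $l_q(\mathbb Z)$. We use three published results.

* Lev and Olevskii [14, Corollary 1]: for each $1<p<2$ there are two such functions with the same zeros, of which exactly one is $p$-cyclic.
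* Beurling [18] (see [14, Section 1]): for $1<p<2$, the function $a$ is $p$-cyclic if its zero set has Hausdorff dimension less than $2/q$.
* Existence of Salem sets (see [19, Chapter 17]): for $0<\alpha<1$ there is a compact subset of the circle, of Hausdorff dimension $\alpha$, which for each $q>2/\alpha$ carries a probability measure with Fourier coefficients in $l_q$.

These results do not involve positivity. The following lemma transfers them to noise densities.

**Lemma 4.1** *Suppose that $a(0)\ne0$, and let $S$ be the zero set of $a$ in $(2\pi,4\pi)$. There is an even, bounded, continuous density $g$ whose Fourier transform has zero set $S\cup(-S)$ and equals $c/(1+t^2)$ for $|t|\ge4\pi$, with $c>0$. For each $1<p<\infty$, it satisfies $W_p$ if and only if $a$ is $p$-cyclic.*

*Proof* Let $\nu$ be the finite complex measure on $\mathbb Z$ with $\tilde\nu=|a|^2$. Reflection and conjugation of a sequence preserve the injectivity of convolution with it. So $a$ is $p$-cyclic exactly when convolution with $\nu$ is injective on $l_q$.

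Take $\eta\in C_c^\infty(2\pi,4\pi)$ with $0\le\eta\le1$ and $\eta=1$ near $S$. Define a real even function $h$ by
$$\tilde h(t)=\eta(|t|)\,|a(|t|)|^2+\frac{1-\eta(|t|)}{1+t^2}.$$
Then $\tilde h\ge0$, with zero set $S\cup(-S)$. The function $h$ is the sum of $\frac12e^{-|x|}$, a Schwartz function, and the real part of the convolution of $\nu$ with a Schwartz function. Hence the numbers $c_k=\sup_{[k,k+1]}|h|+I\{k=0\}$ are summable.

Let $F$ be the Fejér kernel with spectrum $[-1,1]$. Put $v=\sum_kc_kT_kF$ and $w=C\,v*v(-\cdot)$. Then $\tilde w\ge0$ and $\operatorname{supp}\tilde w\subset[-1,1]$. For large $C$,
$$w\ge C\sum_kc_kT_k(F*F)\ge|h|.$$
Thus $g=c(w+h)$, suitably normalized, is a density with the stated transform.

Choose a Schwartz function $\phi$ such that $\tilde\phi=1$ near $S$ and $\operatorname{supp}\tilde\phi\subset\{\eta=1\}$. Then $g*\phi=c\,\nu*\phi$.

Suppose that $a$ is $p$-cyclic and $g*u=0$ for some $u\in L_q$, which we may take real. The spectrum of $u$ lies in $S\cup(-S)$, so $u=2\operatorname{Re}(u*\phi)$. For almost every $x$, the sequence $((u*\phi)(x+k))_k$ belongs to $l_q$ and is annihilated by $\nu$. Hence $u=0$, and $W_p$ holds.

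If $a$ is not $p$-cyclic, take $0\ne b\in l_q$ with $\nu*b=0$. By Wiener's lemma, the Fourier transform of $b$ is a nonzero periodic distribution supported in $S+2\pi\mathbb Z$. So $u=\sum_kb_kT_k\phi$ is a nonzero element of $L_q$, and $g*u=0$. □

**Theorem 4.1** *There are even, bounded, continuous noise densities on $\mathbb R$, with compact nowhere dense zero sets and $\tilde g(t)\sim t^{-2}$ at infinity, that have the following properties.*

*(i) For each $1<p<2$, there are two with the same zero set such that the statements of Theorem 3.1 hold for one and fail for the other.*

*(ii) For each $1<p_0<2$, there is one for which these statements hold when $p>p_0$ and fail when $1<p<p_0$.*

*(iii) There is one for which they fail for all $1<p<\infty$.*

*Proof* A rotation of the circle preserves cyclicity. So Lemma 4.1 applies to every nonzero $a$, and it suffices to find suitable periodic functions.

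(i) Take the pair of Lev and Olevskii, with the same rotation for both. The common zero set is nowhere dense, because $W_p$ implies $W_\infty$.

(ii) Let $a$ be the distance to a Salem set of dimension $2(1-1/p_0)$. It is Lipschitz, so its coefficients are summable. For $p_0<p<2$ it is $p$-cyclic by Beurling's theorem, and Lemma 2.2 covers larger $p$. For $p<p_0$ it annihilates a nonzero measure with coefficients in $l_q$.

(iii) Remove from $[1,5]$ disjoint open intervals $I_k$, $k\ge1$, with dense union and $|I_k|\le2^{-k}$. The remaining set $A$ is nowhere dense and has positive measure. The Fourier coefficients of the indicator of $I_k$ have $l_q$ norm $\lesssim|I_k|^{1/p}$. Hence those of the indicator of $A$ lie in $l_q$ for every $q>1$. The distance to $A$ annihilates this indicator, so it is not $p$-cyclic for any $p$. □

**Remark** In all these models the thresholded estimator of Theorem 3.3 is consistent in every $L_p$.

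## 5 Convergence rates of linear estimators

Theorem 3.1 has a quantitative form. The linear minimax risk measures how large a kernel must be to achieve the approximation required by Condition $W_p$. The use of widely spread densities to obtain the factor $n^{-1/q}$ goes back to Ibragimov and Hasminskii (see [20]).

**Theorem 5.1** *For every $\mu$, every $1<p\le2$, every admissible $\mathcal F$ and every $n\ge1$, one has $\frac13\Phi_n\le R_n^1(\mathcal F)\le4\Phi_n$, where*
$$\Phi_n=\inf_{K\in L_p}\Big\{\sup_{f\in\mathcal F}\|K*\mu*f-f\|_p+n^{-1/q}\|K\|_p\Big\}.$$

*Proof* The von Bahr–Esseen inequality [21] states that $E|\sum\zeta_i|^p\le2\sum E|\zeta_i|^p$ for independent centered variables and $1\le p\le2$. Integrating it in $x$ gives $E\|K*(Q_n-Q)\|_p\le4n^{-1/q}\|K\|_p$. This proves the upper bound.

For the lower bound, by Lemma 3.2 it suffices to consider $K*Q_n$. Let $e$ be its maximal risk. Its bias is at most $e$. Apply (8) and (9) at the densities $R^{-d}f_0(\cdot/R)$, where $f_0\in C_c^\infty$ and $R\to\infty$. This gives $2e\ge(2n)^{1/p}\|K\|_p/n$. Therefore $\Phi_n\le(1+2^{1/q})e\le3e$. □

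We evaluate $\Phi_n$ when $Z$ is curved. Let $\rho(t)=\min\{1,\operatorname{dist}(t,Z)\}$.

**Condition Z** The dimension is $d\ge2$, and $\mu$ has moments of all orders. For some integer $m\ge1$ and some $\beta\ge d$:

(a) $Z$ contains a piece of smooth hypersurface with nonzero Gaussian curvature;

(b) the set $\{|t|\le T,\ \rho(t)\le\delta\}$ has measure $\lesssim T^\beta\delta$ for $T\ge1$ and $\delta>0$;

(c) the derivatives of $\tilde\mu$ of order less than $m$ vanish on $Z$, and $|\tilde\mu(t)|\gtrsim(1+|t|)^{-\beta}\rho(t)^m$.

The uniform law on the unit ball has transform proportional to $|t|^{-d/2}J_{d/2}(|t|)$. The positive zeros of the Bessel function are simple, and its standard asymptotics give Condition Z with $m=1$ and $\beta=d$. The same holds for the uniform law on the sphere.

**Theorem 5.2** *Assume Condition Z and $1<p\le2$. Put $p_d=\frac{2d}{d+1}$, $\theta=\frac{d+1}2-\frac dp$, $b=\lceil(d+2)\beta\rceil$, and*
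$$r_n=\begin{cases}1,&1<p<p_d,\\ (\ln n)^{-1/q},&p=p_d,\\ n^{-\theta/(mq)},&p_d<p\le2.\end{cases}$$
*Then the following hold as $n\to\infty$.*

*(i) $R_n^1(\mathcal F)\gtrsim r_n$ for every admissible ball.*

*(ii) $R_n^1(B^s_{1,\infty}(L))\sim r_n$ when $s>2b+1$.*

*(iii) On every admissible ball, some estimator (11) has maximal risk $\lesssim n^{-\gamma}$, where, with $s'$ as in (4),*
$$\gamma=\frac1{2mq}\cdot\frac{s'}{s'+(b+1)/q}.$$

*Proof* Note that $\theta=d/q-(d-1)/2\le1/2$, and that $\theta$ has the sign of $p-p_d$.

(i) Let $\sigma$ be a probability measure with a smooth compactly supported density on the hypersurface in (a), and let $u(x)=\int e^{it\cdot x}d\sigma(t)$. By stationary phase [22, Chapter VIII], $|u(x)|\lesssim(1+|x|)^{-(d-1)/2}$. For $\delta\le1/2$, the $L_q$ norm of $u$ on any ball of radius $1/\delta$ is therefore $\lesssim\Lambda(\delta)$, where
$$\Lambda(\delta)=1\ \ (\theta<0),\qquad\Lambda(\delta)=(\ln(1/\delta))^{1/q}\ \ (\theta=0),\qquad\Lambda(\delta)=\delta^{-\theta}\ \ (\theta>0).$$
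Take a smooth $w$, supported in the unit ball and equal to $1$ near the origin, and put $u_\delta(x)=u(x)w(\delta x)$. Then $\|u_\delta\|_q\lesssim\Lambda(\delta)$.

By (c), for $|\nu|<m$,
$$\int u(x-y)y^\nu\,d\mu(y)=\int e^{it\cdot x}(i\partial)^\nu\tilde\mu(t)\,d\sigma(t)=0.$$
Expand $w(\delta x-\delta y)$ about $\delta x$. Only the remainder of order $m$ contributes to $\mu*u_\delta$, so
$$|\mu*u_\delta(x)|\lesssim\delta^m\sum_{|\nu|=m}\int\!\!\int_0^1|y|^m\,|u(x-y)|\,|\partial^\nu w(\delta x-v\delta y)|\,dv\,d\mu(y).$$
Minkowski's inequality gives $\|\mu*u_\delta\|_q\lesssim\delta^m\Lambda(\delta)$.

By (5), there is $f\in\mathcal F\cap C_c^\infty$ with $(f*u)(0)\ne0$. For small $\delta$ one has $(f*u_\delta)(0)=(f*u)(0)$. For every $K\in L_p$, Hölder's inequality then yields
$$|(f*u)(0)|\le\|f-K*\mu*f\|_p\|u_\delta\|_q+\|K\|_p\|\mu*u_\delta\|_q.$$
With $\delta^m=n^{-1/q}$, this gives $\Phi_n\gtrsim1/\Lambda(\delta)\sim r_n$.

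(ii) Put $\chi_0=1$. For $l\ge1$, mollify the indicator of a neighborhood of $Z$ to obtain an even function $\chi_l$ such that $\chi_l=1$ where $\operatorname{dist}(t,Z)\le2^{-l}$, $\chi_l=0$ where $\operatorname{dist}(t,Z)\ge3\cdot2^{-l}$, and $|\partial^\nu\chi_l|\lesssim2^{l|\nu|}$. Let $\psi_0=\omega$ and $\psi_j=\omega_j-\omega_{j-1}$. Define real Schwartz functions by
$$\tilde a_{jl}=\tilde\psi_j\chi_l,\qquad\tilde k_{jl}=\tilde\psi_j(1-\chi_l)/\tilde\mu,$$
so that $\mu*k_{jl}=\psi_j-a_{jl}$.

We estimate them by the weighted $L_2$ method of Carlson and Beurling. Plancherel's theorem, applied to derivatives of order at most $d$, and (b) give
$$\|(1+2^{-l}|x|)^da_{jl}\|_2\lesssim2^{bj}2^{-l/2}. \tag{12}$$
Passing to the $L_p$ norm by Hölder's inequality costs a factor $2^{l(d/p-d/2)}$. Thus
$$\|a_{jl}\|_p\lesssim2^{bj}2^{-l\theta}. \tag{13}$$
By (c) and the moment assumption, $|\partial^\nu\tilde\mu|\lesssim\rho^{m-|\nu|}$ off $Z$. Hence, for $|\nu|\le d$,
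$$|\partial^\nu(1/\tilde\mu)|\lesssim(1+|t|)^{(d+1)\beta}\rho^{-m-|\nu|}.$$
Write $1-\chi_l=\sum_{i=1}^l(\chi_{i-1}-\chi_i)$. On the support of the $i$th term, $\rho\sim2^{-i}$. The argument for (13) bounds the $L_p$ norm of the corresponding part of $k_{jl}$ by a constant times $2^{bj}2^{i(m-\theta)}$. Since $m-\theta\ge1/2$,
$$\|k_{jl}\|_p\lesssim2^{bj}2^{l(m-\theta)},\qquad k_{j0}=0. \tag{14}$$

For an integer $N\ge1$, put $l_j=(N-2(b+1)j)_+$ and $K^N=\sum_jk_{j,l_j}$. The sum is finite, and (14) gives $\|K^N\|_p\lesssim2^{N(m-\theta)}$. Moreover,
$$f-K^N*\mu*f=\sum_ja_{j,l_j}*f.$$
For $j\ge2$ one has $a_{jl}*\omega_{j-2}=0$. So if $f\in B^s_{1,\infty}(L)$, every finite linear combination $a$ of the $a_{jl}$ with a fixed $j\ge0$ satisfies
$$\|a*f\|_p\lesssim2^{-js}\|a\|_p. \tag{15}$$

Suppose $\theta>0$. By (13) and (15), the bias of $K^N$ is
$$\lesssim2^{-N\theta}\sum_j2^{(2b+1-s)j}\lesssim2^{-N\theta}.$$
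Taking $2^N\sim n^{1/(mq)}$ gives $\Phi_n\lesssim r_n$.

Suppose $\theta=0$, so that $d/p-d/2=1/2$. By (12) and Hölder's inequality, the $L_p$ norm of $a_{jl}$ on $\{2^i\le1+|x|<2^{i+1}\}$ is
$$\lesssim2^{bj}2^{(i-l)/2}(1+2^{i-l})^{-d}\le2^{bj}2^{-|i-l|/2}.$$
Young's inequality for sequences then gives, for every set $I$ of $N$ distinct indices,
$$\Big\|\frac1N\sum_{l\in I}a_{jl}\Big\|_p\lesssim2^{bj}N^{-1/q}. \tag{16}$$
Let $K$ be the average of $K^{N+1},\dots,K^{2N}$. Then $\|K\|_p\lesssim2^{2Nm}$. For $2(b+1)j\le N$, the $N$ indices occurring in block $j$ are distinct, so (16) applies. For the remaining blocks use (13). By (15), the bias of $K$ is $\lesssim N^{-1/q}+2^{-N/2}$. Taking $2^N\sim n^{1/(4mq)}$ gives $\Phi_n\lesssim(\ln n)^{-1/q}$.

For $\theta<0$, take $K=0$.

(iii) Let $K=\sum_{j\le J}k_{jN}$, so that $\tilde K=\tilde\omega_J(1-\chi_N)/\tilde\mu$. By (b) and (c),
$$\|K*\mu-\omega_J\|_\infty\lesssim2^{bJ-N},\qquad\|\tilde K\|_1\lesssim2^{bJ}N2^{N(m-1)}.$$
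Take $2^N\sim n^{1/(2m)}$, $2^J\sim n^{\gamma/s'}$ and $\tau=C2^{(b+1)J-N}$ with $C$ large. Then $\|\tilde K\|_1/(\tau\sqrt n)\lesssim N2^{-J}$. By (14), $\|K\|_p+\|\omega_J\|_p$ is at most a power of $n$. So the last term of Lemma 3.3 is $O(n^{-1})$ when $M$ is large. By (4), the risk is $\lesssim\tau^{1/q}+2^{-Js'}+n^{-1}\lesssim n^{-\gamma}$. □

**Corollary 5.1** *Assume Condition Z, and let $1<p\le\infty$. The statements of Theorem 3.1 hold if and only if $p\ge2d/(d+1)$.*

*Proof* For $p\le2$, combine Theorems 3.1 and 5.2(ii). For $p>2$, use Lemma 2.2(ii). □

**Remark** The exponent $2d/(d+1)$ is known in the closure problem itself from the work of Agranovsky and Narayanan [23].

As $s\to\infty$, the exponent $\gamma$ tends to $1/(2mq)$, while $\theta<1/2$ for $p<2$. Under Condition Z, linear estimators therefore lose a power of $n$ for every $1<p<2$ and every $r$, once $s$ is large. We do not claim that $\gamma$ is the best exponent for nonlinear estimators.
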